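# A cotangent law for the estimation of a distribution function from optimally placed nodes

Claude

*Autonomous unpublished manuscript*

Smoothing the empirical distribution function usually lowers its variance by a second order term. We determine how large this term can be when a linear estimator reads the empirical distribution function at only $m$ nodes and is unbiased for polynomial distribution functions of degree $d$. The density, on $[-1,1]$, is assumed to be a polynomial times a positive Lipschitz function. As $d\to\infty$ and $m/d\to\tau\in[1,\infty)$, the largest reduction of the integrated variance, over all nodes and all such estimators, is $(\Gamma(\tau)+o(1))/(nd)$. Here $n$ is the sample size and $\Gamma(\tau)$ is the value of an explicit variational problem. Since $\Gamma(1)=0$, Lagrange interpolation gains nothing at this order, whatever the nodes. The Tchebychev-Gauss points are optimal if and only if $\tau=1$. For $\tau>1$, the same constant gives the local second order minimax risk for analytic densities among all estimators using $m$ sequentially chosen nodes, with $m$ of order $\log n$.

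**AMS 2000 subject classifications:** Primary 62G05, 62C20; secondary 62K05, 41A05.

**Keywords and phrases:** Distribution estimator, Lagrange polynomials, Tchebychev-Gauss points, Optimal nodes, Second order lower bound.

## 1. INTRODUCTION

Most smooth estimators of a distribution function have the same first order risk, so they have to be compared at second order. Let $X_1,\dots,X_n$ be i.i.d. random variables with distribution function $F$ and density $f$ on $[-1,1]$, and let $\widehat F_n$ be the empirical distribution function. The kernel estimator of Nadaraya [16] improves on $\widehat F_n$ at second order (Reiss [17]). So does the Bernstein estimator studied by Babu et al. [1] (Leblanc [14]). When the whole sample is available, the best possible improvement was found by Golubev and Levit for smooth [8] and for analytic [9] distributions.

Helali and Slaoui [11] proposed the estimator

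$$\widetilde F_{n,m}(x)=\sum_{k=1}^m\widehat F_n(x_k)\mathcal L_k(x),\tag{1}$$

where the $x_k=-\cos((2k-1)\pi/2m)$ are the Tchebychev-Gauss points and the $\mathcal L_k$ are their Lagrange polynomials. They give its variance as $n^{-1}F(1-F)+O(n^{-1}m^{-1/2})$, which leaves open whether anything is gained over $\widehat F_n$. Their choice of nodes comes from deterministic approximation theory. The estimator (1) has two attractive features: it needs only $m$ counts, and it has no bias when $F$ is a polynomial of degree less than $m$.

In this paper, we ask how much variance can be saved while keeping these two features. We let the nodes and the coefficients be arbitrary, and we let the degree of exactness $d$ be any fixed proportion of $m$. We prove a lower bound with its exact constant and construct estimators that attain it. For analytic densities, we then extend the bound to biased, nonlinear and sequential procedures.

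The closest earlier work concerns optimal grouping (Kulldorff [12]) and the related problem of design for regression with Brownian errors (Sacks and Ylvisaker [18], Dette et al. [3, 4]). There the design is optimized for a fixed number of parameters. Here that number is proportional to the number of nodes, so the functions to be recovered oscillate on the scale of one cell and cannot be replaced by their Taylor expansions on it. For interpolation with independent errors, the least integrated variance over all nodes is the subject of a problem of Erdős, recently settled to second order by Yi et al. [20], partly by duality. Their functional involves neither the covariance of $\widehat F_n$ nor oversampling. We know of no earlier sharp bound over all nodes for the problem studied here.

Section 2 fixes the assumptions and notations, and Section 3 states the results. Section 4 evaluates the constants in an example, and Section 5 concludes. The proofs, which do not rely on the results of [11], are in Appendix A.

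## 2. ASSUMPTIONS AND NOTATIONS

For a weight $w$, put $MISE_f(\widehat G)=\int_{-1}^1\mathbb E_f(\widehat G(x)-F(x))^2w(x)\,dx$ and $\sigma^2=F(1-F)$. We consider two classes of estimators.

**Definition 2.1.** The class $\mathcal E(m,d)$ consists of the estimators

$$\widehat G(x)=\alpha_0(x)+\sum_{k=1}^m\alpha_k(x)\widehat F_n(x_k),$$

with nonrandom nodes $x_k\in[-1,1]$ and nonrandom Borel functions $\alpha_k$, that are unbiased whenever $F$ is a polynomial of degree at most $d$ on $[-1,1]$. The *gain* of $\widehat G$ is

$$\Delta(\widehat G)=\int_{-1}^1\big(\sigma^2(x)-n\,Var(\widehat G(x))\big)w(x)\,dx.$$

The gain does not depend on $n$, and

$$MISE_f(\widehat G)=MISE_f(\widehat F_n)-\frac{\Delta(\widehat G)}n+\int_{-1}^1 Bias(\widehat G(x))^2w(x)\,dx.\tag{2}$$

**Definition 2.2.** A *sequential estimator with $m$ nodes* chooses each $x_k$, $k\le m$, as a function of $\widehat F_n(x_1),\dots,\widehat F_n(x_{k-1})$. It then returns a Borel function of $x$ determined by the $m$ answers. Independent randomization is allowed.

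For $\theta\in[0,\pi]$, we write

$$\varphi(\theta)=f(-\cos\theta)\sin\theta,\qquad \omega(\theta)=w(-\cos\theta)\sin\theta,\qquad A=\varphi\,\omega.$$

The assumptions are the following.

$(\mathcal A_1)$ $f=Pg$, where $P$ is a polynomial and $g$ is Lipschitz and positive on $[-1,1]$.

$(\mathcal A_2)$ $\omega$ is positive on $(0,\pi)$ and extends continuously to $[0,\pi]$.

The first covers positive Lipschitz densities, beta densities with integer parameters, and all densities analytic on $[-1,1]$. The second covers $w=1$ and $w=(1-x^2)^{-1/2}$.

For $\lambda,\tau\ge1$, we define

$$\gamma(\lambda)=\frac1{2\lambda}\cot\frac{\pi}{2\lambda},$$

$$\Gamma(\tau)=\sup\left\{\int_0^\pi A(\theta)\gamma(\lambda(\theta))\,d\theta:\ \lambda(\cdot)\ge1,\ \frac1\pi\int_0^\pi\lambda(\theta)\,d\theta\le\tau\right\}.\tag{3}$$

The function $\lambda(\cdot)$ represents the local density of the nodes, relative to that of $d$ Tchebychev-Gauss points.

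Finally, let $T_j$ be the Tchebychev polynomials. For $d<m$ and the nodes of (1), we set

$$\widetilde F_{n,m,d}(x)=\sum_{k=1}^m\widehat F_n(x_k)\ell_k(x),\qquad \ell_k(x)=\frac1m\Big(1+2\sum_{j=1}^dT_j(x_k)T_j(x)\Big).\tag{4}$$

This is the Tchebychev expansion of (1) truncated at degree $d$, and it equals (1) when $d=m-1$. Matsuda and Nakatsukasa [15] studied such truncation for data with independent errors.

## 3. MAIN RESULTS

We begin with the largest gain that any nodes and coefficients can provide.

**Proposition 3.1 (Best possible gain).** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. If $d\to\infty$, $m>d$ and $m/d\to\tau\in[1,\infty)$, then*

$$d\sup_{\widehat G\in\mathcal E(m,d)}\Delta(\widehat G)\longrightarrow\Gamma(\tau).$$

Lagrange interpolation at any $m$ distinct nodes belongs to $\mathcal E(m,m-1)$, and $\Gamma(1)=0$. Hence (2) gives the following.

**Corollary 3.1 (Lagrange estimators with arbitrary nodes).** *Under $(\mathcal A_1)$ and $(\mathcal A_2)$, there is a sequence $\epsilon_m\to0$, depending only on $f$ and $w$, with the following property. For every $n$ and every $m$ distinct nodes in $[-1,1]$, the Lagrange interpolant $\widehat G$ of $\widehat F_n$ satisfies*

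$$MISE_f(\widehat G)\ge MISE_f(\widehat F_n)-\frac{\epsilon_m}{nm}.$$

For comparison, suppose also that $F$ is of class $C^2$ and $w=1$. By Leblanc [14], the Bernstein estimator of order $m$, transferred to $[-1,1]$, has risk

$$MISE_f(\widehat F_n)-(c+o(1))\,n^{-1}m^{-1/2}+O(m^{-2}),\qquad c>0.$$

If $m/n^{2/3}\to\infty$, it is therefore eventually better than every Lagrange estimator of the same order. In this range, which includes the choice $m=n$ of [11], the integrated risks are ordered in the opposite way to the mean squared error comparison stated in [11, Section 3].

The next proposition describes the optimal nodes.

**Proposition 3.2 (Tchebychev-Gauss points and optimal nodes).** *Let the assumptions of Proposition 3.1 hold.*

*i) We have $d\,\Delta(\widetilde F_{n,m,d})\to\gamma(\tau)\int_0^\pi A$. No sequence of estimators in $\mathcal E(m,d)$ based on the $m$ Tchebychev-Gauss points has a larger upper limit.*

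*ii) For $\tau>1$, problem (3) has an almost everywhere unique maximizer $\lambda^*$. It is given by*

$$\lambda^*(\theta)=1\ \text{ if }A(\theta)\le4\mu/\pi,\qquad A(\theta)\gamma'(\lambda^*(\theta))=\mu\ \text{ otherwise},$$

*where $\mu>0$ is such that $\lambda^*$ has mean $\tau$. Moreover, $\gamma(\tau)\int_0^\pi A<\Gamma(\tau)$.*

We now remove the restrictions of linearity, unbiasedness and fixed nodes. Let $\rho>1$, and let $E_\rho$ be the open region bounded by the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. Let $f_0$ be a density on $[-1,1]$ with a bounded analytic extension to $E_\rho$. Denote by $\mathcal F_\varepsilon$ the set of densities $f$ that extend analytically to $E_\rho$ with $\sup_{E_\rho}|f-f_0|\le\varepsilon$. Put

$$d_n=\frac{\log n}{2\log\rho},\qquad R_n=\inf_{\widehat G}\sup_{f\in\mathcal F_\varepsilon}n\big[MISE_f(\widehat G)-MISE_f(\widehat F_n)\big],$$

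where the infimum is over all sequential estimators with $m$ nodes.

**Proposition 3.3 (Second order minimax risk).** *Assume $(\mathcal A_2)$, fix $\varepsilon>0$, and compute $\Gamma$ with the density $f_0$. Let $n\to\infty$ and $m/d_n\to\tau<\infty$.*

*i) If $\tau<1$, then $R_n\to+\infty$.*

*ii) If $\tau\ge1$, then $\liminf d_nR_n\ge-\Gamma(\tau)$.*

*iii) If $\tau>1$, then $\limsup d_nR_n\le-\Gamma(\tau)+\varepsilon\int_{-1}^1w$, and linear estimators with nonrandom nodes suffice for this bound.*

*iv) If $\tau=1$ and $m\ge d_n+\sqrt{d_n}$, then $d_nR_n\to0$, and the estimator (1) attains this limit.*

For $\tau>1$, the local minimax constant, obtained as $\varepsilon\to0$, is thus exactly $-\Gamma(\tau)$. In this analytic setting, the results show how far (1) can be improved.

- With a fixed proportion fewer than $d_n$ nodes, no procedure has risk $O(1/n)$ uniformly on $\mathcal F_\varepsilon$.
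- At the critical budget of part iv), no procedure improves on (1) at order $1/(n\log n)$ in the minimax sense.
- With a fixed proportion more nodes, both interpolation and the Tchebychev-Gauss grid are suboptimal among the estimators of Definition 2.1. The best nodes keep the minimal density where $A$ is small, in particular near $\pm1$, and all the surplus goes where $A$ exceeds a threshold.

## 4. NUMERICAL ILLUSTRATION

Take $w=1$ and the beta distribution $\mathcal B(2,2)$ transferred to $[-1,1]$, so that $A=\frac34\sin^4\theta$. We express gains as fractions of $\Gamma(\infty)=\pi^{-1}\int_0^\pi A$.

The estimator (4) achieves the fraction $\pi\gamma(\tau)$. A simple competitor takes $\lambda=2\tau-1$ on $[\pi/4,3\pi/4]$ and $\lambda=1$ elsewhere. It achieves $(\frac12+\frac4{3\pi})\,\pi\gamma(2\tau-1)$, which is a lower bound for $\Gamma(\tau)/\Gamma(\infty)$.

*Table 1. Limiting fractions of the gain, computed from these formulas and not by simulation*

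| $\tau$ | 1 | 1.1 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|---|
| Tchebychev-Gauss points | 0 | 0.205 | 0.408 | 0.605 | 0.785 |
| Two-level nodes | 0 | 0.324 | 0.559 | 0.726 | 0.838 |

## 5. CONCLUSION

Under $(\mathcal A_1)$ and $(\mathcal A_2)$, no choice of nodes gives the Lagrange estimator a gain of order $1/(nm)$. Such a gain requires oversampling, and its exact size is given by (3). For analytic densities, nonlinear estimation and sequential choice of the nodes do not improve the local minimax constant.

The optimal nodes depend on the density, and our estimators need not be monotone. We have not studied whether a single data-driven rule attains $\Gamma(\tau)$ for all densities at once.

## APPENDIX A. PROOFS

We identify a point $x=-\cos\theta$ with its angle $\theta$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,\pi)$, while $\|\cdot\|_\varphi$ and $Var_\varphi$ refer to the probability density $\varphi$. The positive constants $c,C$ may change from line to line. We use the following notations:

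- $\chi_\theta$ is the indicator of $[0,\theta]$.
- $\mathcal S_d$ is the span of $\sin t,\dots,\sin dt$, and $\Lambda$ is the orthogonal projection of $L^2(0,\pi)$ onto it.
- A set $\mathcal X$ of nodes cuts $[0,\pi]$ into cells, and $\Pi$ is the orthogonal projection of $L^2(\varphi)$ onto the functions constant on each cell.
- $I_1,\dots,I_K$ is the partition of $[0,\pi]$ into $K$ equal intervals. A sequence of node sets has *profile* $\lambda=\sum_i\lambda_i\mathbf 1_{I_i}$ if $\#(\mathcal X\cap I_i)/d\to\lambda_i/K$ for each $i$, as $d\to\infty$.

Under $(\mathcal A_1)$, let $\mathcal R_d$ be the set of functions $r=Q/g$, with $Q$ a polynomial in $x$, such that $\deg(PQ)<d$, $\int_0^\pi r\varphi=0$ and $\sup|r|\le d^8$. Define

$$H_{\mathcal X}(\theta)=\sup_{r\in\mathcal R_d}\Big\{2\int_0^\theta r\varphi-\|\Pi r\|_\varphi^2\Big\},\qquad \Delta_d^*(\mathcal X)=\int_0^\pi(\sigma^2-H_{\mathcal X})\,\omega.$$

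The function $H_{\mathcal X}$ is an information bound of Cramér-Rao type. It can only decrease when nodes are added.

A linear estimator with nodes $\mathcal X$ is, at the point $\theta$, the sample mean of a function $\chi_\theta+e_\theta$ that is constant on the cells, and conversely. As $q$ ranges over the polynomials of degree less than $d$, the function $q(-\cos t)\sin t$ ranges over $\mathcal S_d$. The unbiasedness in Definition 2.1 therefore means that $e_\theta\perp\mathcal S_d$. In that case, for $r\in\mathcal R_d$ we have $r\varphi\in\mathcal S_d$, so $\int_0^\theta r\varphi$ is the covariance of $\chi_\theta+e_\theta$ and $\Pi r$. Hence $Var_\varphi(\chi_\theta+e_\theta)\ge H_{\mathcal X}(\theta)$, and

$$\Delta(\widehat G)\le\Delta_d^*(\mathcal X).\tag{5}$$

Two elementary facts will be used repeatedly. First, if $c_j\to0$, summation by parts gives

$$\Big|\sum_{j\ge1}c_je^{ijv}\Big|\le\frac{\sum_{j\ge1}|c_{j+1}-c_j|}{|\sin(v/2)|}.\tag{6}$$

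Second, if $f$ is Lipschitz and

$$|e(t)|\le\frac C{1+d|t-\theta|},\tag{7}$$

then

$$\|e\|^2=O(d^{-1}),\qquad \|e\|_\varphi^2=\varphi(\theta)\|e\|^2+O(d^{-2}\log d).\tag{8}$$

The propositions rest on four lemmas. The convexity in Lemma A.2 is the reason why irregular spacing of the nodes cannot help.

**Lemma A.1.** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. The function $\Gamma$ is continuous on $[1,\infty)$. For $\tau>1$, the function $\lambda^*$ of Proposition 3.2 exists and is the a.e. unique maximizer in (3). Also, $\Gamma(\tau)$ is the supremum of $\int A\gamma(\lambda)$ over all $K$ and all $\lambda=\sum_i\lambda_i\mathbf 1_{I_i}$ with $\min_i\lambda_i>1$ and mean less than $\tau$.*

**Lemma A.2.** *For $0<h\le\pi$, let*

$$a(\xi)=\Big(\frac{h\xi/2}{\sin(h\xi/2)}\Big)^2,\qquad U=\frac1\pi\Big(1+\int_0^1\frac{(a(\xi)-1)^2}{\xi^2}\,d\xi\Big),$$

$$V(z)=\frac2\pi\int_0^1a(\xi)^2\,\frac{1-\cos\xi z}{\xi^2}\,d\xi,\qquad \Psi(y)=\frac1{2y}\int_0^y\!\!\int_0^yV(s-s')\,ds\,ds'.$$

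*Then $V$ is increasing and $\Psi$ is convex on $(0,\infty)$, and $U-\Psi(h)/h=\gamma(\pi/h)$.*

**Lemma A.3.** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$, and let a sequence of node sets have profile $\lambda$.*

*i) If $\min_i\lambda_i<1$, then $\Delta_d^*(\mathcal X)\to-\infty$.*

*ii) Otherwise, $\limsup d\,\Delta_d^*(\mathcal X)\le\int A\gamma(\lambda)+\varepsilon_K$, where $\varepsilon_K$ depends only on $K,f,w$ and tends to $0$ as $K\to\infty$.*

**Lemma A.4.** *Let $f$ be Lipschitz and assume $(\mathcal A_2)$.*

*i) For $M>d$, we have $\widetilde F_{n,M,d}\in\mathcal E(M,d)$, and its gain is $d^{-1}\gamma(M/d)\int A+O(d^{-3/2})$.*

*ii) Let $\lambda=\sum_i\lambda_i\mathbf 1_{I_i}$ with $\min_i\lambda_i>1$. There is an estimator in $\mathcal E(M,d)$, with $M=\frac d\pi\int\lambda+O(1)$, that does not depend on $f$ and has gain $d^{-1}\int A\gamma(\lambda)+O(d^{-3/2})$.*

*In both cases, the bias is bounded by $C\inf_{\deg q<d}\sup_{[-1,1]}|f-q|$. The constants depend on $f$ only through bounds on its supremum and its Lipschitz constant.*

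*Proof of Lemma A.1.* The partial fraction expansion of the cotangent gives

$$\gamma(\lambda)=\frac1\pi\Big(1-\sum_{l\ge1}\frac2{4\lambda^2l^2-1}\Big).\tag{9}$$

Thus $\gamma$ is increasing and strictly concave, with $\gamma(1)=0$ and $\gamma(\infty)=1/\pi$. Its derivative decreases from $\gamma'(1)=\pi/4$ to $0$.

For $\mu>0$, the formula in Proposition 3.2 gives the unique maximizer of $A(\theta)\gamma(\lambda)-\mu\lambda$ over $\lambda\ge1$. It is continuous in $(\mu,\theta)$. Its mean equals $1$ for large $\mu$ and tends to infinity as $\mu\to0$, so some $\mu$ gives the mean $\tau$. Integrating the pointwise inequality proves optimality and uniqueness.

The function $\Gamma$ is concave, and $0\le\Gamma(\tau)\le\frac{\pi^2}4(\tau-1)\max A$. It is therefore continuous on $[1,\infty)$. For the last assertion, approximate $(1-\eta)\lambda^*+\eta(1+\tau)/2$ uniformly by step functions and let $\eta\to0$. □

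*Proof of Lemma A.2.* By Euler's product for the sine, $a(\xi)$ is a power series in $\xi^2$ with nonnegative coefficients. Hence $a^2=1+\sum_{k\ge1}c_k\xi^{2k}$, with $c_k\ge0$ and $\sum c_k\le(\pi/2)^4-1<5.1$. Writing $\mathrm{Si}$ for the sine integral, we get

$$\frac\pi2V'(z)=\mathrm{Si}(z)+\sum_{k\ge1}c_k\int_0^1\xi^{2k-1}\sin(\xi z)\,d\xi.$$

This is positive for $0<z\le\pi$. For $z>\pi$,

$$\mathrm{Si}(z)\ge\mathrm{Si}(2\pi)=\frac\pi2-\int_0^\infty\frac{e^{-2\pi s}}{1+s^2}\,ds\ge\frac\pi2-\frac1{2\pi}>1.4.$$

Each integral in the sum is at least $-1/4$. This is immediate for $k\ge2$. For $k=1$, the integral equals $(\sin z-z\cos z)/z^2$. It is positive on $[\pi,4\pi/3]$, and for $z\ge4\pi/3$ its modulus is at most $\sqrt{1+z^2}/z^2<1/4$. Since $1.4>5.1/4$, the function $V$ is increasing.

Now $\Psi(y)=y^{-1}\int_0^y(y-z)V(z)\,dz$, so $\Psi'(y)=\int_0^1sV(sy)\,ds$ is increasing and $\Psi$ is convex.

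Finally, $h^{-2}\int_0^h\int_0^h\cos\xi(s-s')\,ds\,ds'=1/a(\xi)$, whence $\Psi(h)/h=\pi^{-1}\int_0^1(a^2-a)\xi^{-2}d\xi$. It follows that

$$U-\frac{\Psi(h)}h=\frac1\pi\Big(1+\int_0^1\Big(\frac1{\xi^2}-\frac{h^2}{4\sin^2(h\xi/2)}\Big)d\xi\Big)=\frac h{2\pi}\cot\frac h2.\qquad\square$$

*Proof of Lemma A.3.* i) This is a necessary density condition in the spirit of Landau [13]. We use the classical device of damped Lagrange polynomials (compare Erdős [6]).

Let $I=I_i$ with $\lambda_i<1$. Choose $\eta>0$ and a finite union $I'$ of closed intervals in the interior of $I$, containing no zero of $P$, such that $(1-2\eta)|I'|>\lambda_i|I|$. Let $z_k$ be the Tchebychev-Gauss points of order $\lfloor(1-2\eta)d\rfloor$. By (4), their Lagrange polynomials satisfy $|\mathcal L_k|\le2$. Consider

$$W(x)=\sum_{z_k\in I'}c_k\,\mathcal L_k(x)\Big(1-\frac{(x-z_k)^2}4\Big)^{\lfloor\eta d/2\rfloor}.$$

For large $d$, the number of coefficients exceeds $\#(\mathcal X\cap I)+2$. We can therefore choose them, with $\max|c_k|=1$, so that $W$ vanishes on $\mathcal X\cap I$ and at both ends of $I$.

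We have $\deg W\le(1-\eta)d$, $W(z_k)=c_k$ and $|W|\le2d$. Markov's inequality $\sup|q'|\le(\deg q)^2\sup|q|$ on $[-1,1]$ (see [2]) gives $|W'|\le2d^3$. Outside $I$, the damping factors give $|W|+|W'|\le Ce^{-cd}$.

Put $p=(1-x^2)P^2W$ and $r=\pm d^4p'/f$. The polynomial $p'$ is divisible by $P$ and has integral zero, and $|r|\le Cd^4(|W|+|W'|)$. So $r\in\mathcal R_d$ for large $d$. After adding the ends of $I$ to the nodes, $\Pi r$ vanishes on $I$ and is exponentially small elsewhere. Consequently $H_{\mathcal X}\ge2d^4|p|-o(1)$ uniformly.

On an interval of length $1/(4d^3)$ around some $z_k\in I'$, we have $|W|\ge1/2$. Hence $\int|p|w\ge cd^{-3}$, and $\int H_{\mathcal X}\,\omega\to\infty$.

ii) Fix $I=I_i$ and take $h=\pi/\lambda_i$ in Lemma A.2. We bound $\int_I(\sigma^2-H_{\mathcal X})\omega$ in three steps.

*Step 1: a test function.* By Jackson's theorem [2], a Lipschitz function is within $O(1/k)$ of a polynomial of degree at most $k$. So there is a polynomial $\tilde g$ of degree at most $k=\lceil d^{3/4}\rceil$ with $\tilde g/g=1+O(d^{-3/4})$. Put $D=d-1-k-\deg P$, so that $D\sim d$, and

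$$S_\theta(t)=\frac\theta\pi+\frac2\pi\sum_{j=1}^Da(j/D)\,\frac{\sin j\theta\,\cos jt}j.$$

For $0<\theta<\pi$ and $t\ne\theta$, the cosine series of $\chi_\theta$ gives

$$S_\theta(t)-\chi_\theta(t)=\frac1\pi\sum_{j\ge1}b_j\big(\sin j(\theta-t)+\sin j(\theta+t)\big),$$

where $b_j=(a(j/D)-1)/j$ for $j\le D$ and $b_j=-1/j$ for $j>D$.

Since $(a(\xi)-1)/\xi$ is increasing and bounded, $(b_j)$ has supremum and total variation $O(1/d)$. The series is uniformly bounded, because the partial sums of $\sum\sin(jv)/j$ are. Using (6) and $\sin\frac{\theta+t}2\ge|\sin\frac{\theta-t}2|$, we see that $S_\theta-\chi_\theta$ satisfies (7).

By Parseval's identity, $\|S_\theta-\chi_\theta\|^2=\pi^{-1}\sum b_j^2(1-\cos2j\theta)$. Since $\varphi(\theta)\le C\sin\theta$, relations (6) and (8) give, uniformly in $\theta$,

$$d\,\|S_\theta-\chi_\theta\|_\varphi^2\to U\varphi(\theta).\tag{10}$$

Take $r=(\tilde g/g)(S_\theta-c_\theta)$, where the bounded constant $c_\theta$ makes $\int r\varphi=0$. Then $r\in\mathcal R_d$ for large $d$, and $r=S_\theta-c_\theta+O(d^{-3/4})$ uniformly. Therefore

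$$\begin{aligned}\sigma^2(\theta)-H_{\mathcal X}(\theta)&\le Var_\varphi(\chi_\theta-r)-\|r-\Pi r\|_\varphi^2\\&\le\|S_\theta-\chi_\theta\|_\varphi^2-(1-d^{-1/4})\|S_\theta-\Pi S_\theta\|_\varphi^2+O(d^{-5/4}).\end{aligned}\tag{11}$$

In the second line we used $\|u+v\|_\varphi^2\ge(1-\eta)\|u\|_\varphi^2-\|v\|_\varphi^2/\eta$ with $\eta=d^{-1/4}$.

*Step 2: the loss in each cell.* Fix $L>0$. Add to the nodes the ends of $I$ and a grid of mesh $L/D$. This can only decrease $\|S_\theta-\Pi S_\theta\|_\varphi$. The cells $B\subset I$ now have length at most $L/D$, and their number $N$ satisfies

$$N\le D|I|\,\big(1/h+1/L+o(1)\big).\tag{12}$$

Let $\varphi_I$ and $\omega_I$ be the infima of $\varphi$ and $\omega$ on $I$. Then

$$\|S_\theta-\Pi S_\theta\|_\varphi^2\ge\varphi_I\sum_{B\subset I}\frac1{2|B|}\int_B\!\int_B\big(S_\theta(t)-S_\theta(t')\big)^2dt\,dt'.$$

Fix $\delta>0$, and let $t,t'$ lie in one cell at distance at least $\delta$ from the ends of $I$. Parseval's identity in the variable $\theta$ gives

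$$\begin{aligned}\int_0^\pi\big(S_\theta(t)-S_\theta(t')\big)^2d\theta&=\frac2\pi\sum_{j=1}^D\frac{a(j/D)^2}{j^2}\big(1-\cos j(t-t')\big)\big(1-\cos j(t+t')\big)\\&=D^{-1}V\big(D(t-t')\big)+O(d^{-2}).\end{aligned}$$

Indeed, the functions $a(\xi)^2(1-\cos\xi z)/\xi^2$ with $|z|\le L$ are bounded in $C^1[0,1]$. This controls the Riemann sum and, through (6), the terms in $\cos j(t+t')$. The constant depends on $L$ and $\delta$.

For $\theta\notin I$ we have $\chi_\theta(t)=\chi_\theta(t')$, so by (7) these $\theta$ contribute $O(d^{-2})$ to the integral. Moreover, $\Psi(y)\le yV(L)/2$ for $y\le L$. The cells within $\delta$ of the ends of $I$ therefore contribute at most $V(L)(\delta+L/D)/D$ to $D^{-2}\sum_B\Psi(D|B|)$. Since $\delta$ is arbitrary,

$$\int_I\|S_\theta-\Pi S_\theta\|_\varphi^2\,\omega(\theta)\,d\theta\ge\frac{\varphi_I\omega_I}{D^2}\sum_{B\subset I}\Psi(D|B|)-o(d^{-1}).\tag{13}$$

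*Step 3: convexity.* Put $\zeta=h\Psi'(h)-\Psi(h)$. Since $\Psi$ is convex and $\Psi(0+)=0$, we have $\zeta\ge0$ and $\Psi(y)\ge\Psi'(h)y-\zeta$. By (12),

$$\sum_{B\subset I}\Psi(D|B|)\ge\Psi'(h)D|I|-\zeta N\ge D|I|\Big(\frac{\Psi(h)}h-\frac\zeta L-o(1)\Big).$$

Combine this with (10), (11) and (13), and let $L\to\infty$. By Lemma A.2,

$$\begin{aligned}\limsup d\int_I(\sigma^2-H_{\mathcal X})\,\omega&\le U\int_IA-\frac{\Psi(h)}h\,\varphi_I\omega_I|I|\\&=\gamma(\lambda_i)\int_IA+\frac{\Psi(h)}h\int_I(A-\varphi_I\omega_I).\end{aligned}$$

Here $\Psi(h)/h\le U$, which is bounded uniformly in $h\le\pi$. Summing over $i$ and using the uniform continuity of $\varphi$ and $\omega$ completes the proof. □

*Proof of Lemma A.4.* Put $\psi_\theta=(\chi_\theta-F(\theta))\varphi$. For $e\perp\mathcal S_d$, the pointwise gain is

$$\Delta_\theta(e)=\sigma^2(\theta)-Var_\varphi(\chi_\theta+e)=-2\langle e,\psi_\theta\rangle-\|e\|_\varphi^2+\langle e,\varphi\rangle^2.$$

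Since $\varphi(0)=\varphi(\pi)=0$, integration by parts and Bessel's inequality give

$$\int_0^\pi\psi_\theta(t)\sin jt\,dt=\frac{-\varphi(\theta)\cos j\theta+\kappa_j}j,\qquad\sum_j\kappa_j^2\le C.\tag{14}$$

In the same way, $\|\varphi-\Lambda\varphi\|\le C/d$. By (14), $\|\psi_\theta-\Lambda\psi_\theta\|\le Cd^{-1/2}$. Hence, for $e,e'\perp\mathcal S_d$,

$$|\Delta_\theta(e)-\Delta_\theta(e')|\le C\|e-e'\|\big(d^{-1/2}+\|e\|+\|e'\|\big).\tag{15}$$

i) The nodes have angles $t_k=(2k-1)\pi/2M$, and the function $e_\theta$ of the estimator is

$$e_\theta^M(t)=\sum_{t_k\ge t}\ell_k(\theta)-\chi_\theta(t).$$

Write $j=2Ml+s$ with $-M<s\le M$. The discrete orthogonality of the cosines gives

$$C_j:=\sum_k\ell_k(\theta)\cos jt_k=(-1)^l\cos(s\theta)\,\mathbf 1_{\{|s|\le d\}}.$$

In particular $\sum_k\ell_k=1$, and

$$\int_0^\pi e_\theta^M(t)\sin jt\,dt=\frac{\cos j\theta-C_j}j.\tag{16}$$

This vanishes for $j\le d$, so the estimator belongs to $\mathcal E(M,d)$.

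We next check (7). With $\mathcal D(v)=\sin((d+\frac12)v)/(2\sin\frac v2)$, we have $M\ell_k(\theta)=\mathcal D(t_k-\theta)+\mathcal D(t_k+\theta)$. Hence $e_\theta^M(t)=\pm M^{-1}\sum_v\mathcal D(v)$, where $v$ runs through an arithmetic progression of step $\pi/M$ contained in $[\,|t-\theta|,\,2\pi-|t-\theta|\,]$. Along this progression, the partial sums of $\sin((d+\frac12)v)$ are at most $M/d$ in modulus. Summation by parts gives $|e_\theta^M(t)|\le C/(d|t-\theta|)$. The terms with $v$ within $1/d$ of $0$ or $2\pi$ contribute $O(1)$, and the same argument bounds the others by $O(1)$. This proves (7).

Now (8), (14), (16) and Parseval's identity yield

$$\Delta_\theta(e_\theta^M)=\frac2\pi\varphi(\theta)\sum_{j>d}\frac{\cos^2j\theta-C_j^2}{j^2}+O(d^{-3/2}).$$

Replacing each squared cosine by $1/2$ costs $O(d^{-2})$. This follows from $\varphi(\theta)\le C\sin\theta$ and from (6), applied to the first series and to each block $l$ of the second. By (9), we obtain, uniformly in $\theta$,

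$$\begin{aligned}\Delta_\theta(e_\theta^M)&=\frac{\varphi(\theta)}\pi\Big(\sum_{j>d}\frac1{j^2}-\sum_{l\ge1}\sum_{|s|\le d}\frac1{(2Ml+s)^2}\Big)+O(d^{-3/2})\\&=\frac{\varphi(\theta)\gamma(M/d)}d+O(d^{-3/2}).\end{aligned}\tag{17}$$

Integration against $\omega$ proves i).

ii) Let $M_i=\lceil\lambda_id\rceil$ and $\lambda_*=\min_i\lambda_i$. For each $i$, take as nodes the ends of $I_i$ and the Tchebychev-Gauss points of order $M_i$ that lie in $I_i$. There are $\frac d\pi\int\lambda+O(1)$ nodes, and every cell has length at most $\pi/(\lambda_*d)$.

Let $\Pi_0$ denote averaging over the cells with respect to $dt$. Following Gröchenig [10], we combine the inequalities of Wirtinger and Bernstein: for $q\in\mathcal S_d$,

$$\|q-\Pi_0q\|\le\frac{\|q'\|}{\lambda_*d}\le\frac{\|q\|}{\lambda_*}.$$

Thus the operator $\mathcal T=\Lambda\Pi_0$ on $\mathcal S_d$ satisfies $\langle\mathcal Tq,q\rangle\ge(1-\lambda_*^{-2})\|q\|^2$, and its inverse is bounded uniformly in $d$.

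For $\theta\in I_i$, put

$$e^0=e_\theta^{M_i}\mathbf 1_{I_i},\qquad e_\theta=e^0-\Pi_0\mathcal T^{-1}\Lambda e^0.$$

Then $\chi_\theta+e_\theta$ is constant on the cells and $\Lambda e_\theta=0$. This defines an estimator of the required class. Since $\Lambda e^0=\Lambda(e^0-e_\theta^{M_i})$, inequality (7) gives

$$\|e_\theta-e_\theta^{M_i}\|\le C\|e^0-e_\theta^{M_i}\|\le Cd^{-1/2}\big(1+d\,\mathrm{dist}(\theta,\partial I_i)\big)^{-1/2}.$$

By (15), the integral of $|\Delta_\theta(e_\theta)-\Delta_\theta(e_\theta^{M_i})|\,\omega$ over $I_i$ is $O(d^{-3/2})$. The formula for the gain follows from (17).

In both cases, the bias is $\langle e_\theta,\varphi-\Lambda\varphi\rangle$ with $\|e_\theta\|\le C$, which gives the stated bound. □

### A.1 Proof of Proposition 3.1

Let $d\to\infty$ and $m/d\to\tau$, and fix $K$. Every sequence of sets of at most $m$ nodes has a subsequence with a profile, and the mean of that profile is at most $\tau$. Applying Lemma A.3 and letting $K\to\infty$, we get

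$$\limsup d\sup_{\#\mathcal X\le m}\Delta_d^*(\mathcal X)\le\Gamma(\tau)\ \ \text{ if }\tau\ge1,\qquad\sup_{\#\mathcal X\le m}\Delta_d^*(\mathcal X)\to-\infty\ \ \text{ if }\tau<1.\tag{18}$$

With (5), this gives the upper limit. The matching lower limit follows from Lemma A.4 i) when $\tau=1$, and from Lemmas A.1 and A.4 ii) when $\tau>1$. □

### A.2 Proof of Proposition 3.2

The limit in i) follows from Lemma A.4 i). The Tchebychev-Gauss points have the constant profile $\tau$ for every $K$, so (5) and Lemma A.3 ii) show that this limit cannot be exceeded.

The description of $\lambda^*$ is in Lemma A.1. Since $A$ is continuous and $A(0)=A(\pi)=0$, we have $\lambda^*=1$ near $0$ and $\pi$. The constant function $\tau>1$ is therefore not a maximizer, which gives the strict inequality. □

### A.3 Proof of Proposition 3.3

The density $f_0$ has finitely many zeros in $[-1,1]$, so $f_0=Pg$ as in $(\mathcal A_1)$. The objects $\varphi$, $\mathcal R_d$, $H_{\mathcal X}$ and $\Delta_d^*$ below refer to $f_0$.

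*Proof of iii) and iv).* By Cauchy's estimates, the densities in $\mathcal F_\varepsilon$ are uniformly Lipschitz. By Bernstein's theorem [19, Theorem 8.2], they are uniformly within $C\rho^{-d}$ of polynomials of degree less than $d$. If $d\ge d_n+\sqrt{d_n}-1$, the estimators of Lemma A.4 therefore satisfy

$$n\,Bias^2\le C\rho^{-2\sqrt{d_n}}=o(1/d_n).$$

For iv), apply (2) and Lemma A.4 i) with $d=m-1$, together with part ii), which is proved below.

For iii), take $d=\lceil d_n+\sqrt{d_n}\rceil$ and a step function $\lambda$ as in Lemma A.1. For large $n$, the estimator of Lemma A.4 ii) uses at most $m$ nodes. Replacing $f$ by $f_0$ changes $\int A\gamma(\lambda)$ by at most $\varepsilon\int w$. We conclude by (2), taking the supremum over $\lambda$.

*Proof of i) and ii).* We use the integration by parts behind the van Trees inequality (Gill and Levit [7]). We apply it to the posterior distribution, so that the direction of differentiation may depend on the nodes actually chosen.

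Fix $\eta\in(0,1/2)$, and put

$$d=\lfloor(1-2\eta)d_n\rfloor,\qquad\delta=n^{-(1-\eta)/2},\qquad J=d-1-\deg P.$$

Let $c_j=\int PT_j/\int P$, so that $|c_j|\le1$. For $u\in[-1,1]^J$, define

$$f_u=f_0+\delta P\sum_{j=1}^Ju_j(T_j-c_j).$$

On $E_\rho$ we have $|f_u-f_0|\le Cd\delta\rho^d\le Cdn^{-\eta/2}$, and on $[-1,1]$ we have $|f_u-f_0|\le Cd\delta f_0$. Hence $f_u\in\mathcal F_\varepsilon$ for large $n$. Give the $u_j$ independent prior densities proportional to $(1-u_j^2)^4$.

By conditioning on the randomization, we may assume that the procedure is deterministic. A sequence of answers determines the nodes $\mathcal X$ and the numbers $n_B$ of observations in their cells $B$. Conversely, that sequence of answers occurs exactly when these cells have these counts. Writing $F_u(B)=\int_Bf_u$, the posterior density is therefore

$$\pi^*(u)\propto\prod_j(1-u_j^2)^4\prod_BF_u(B)^{n_B}.$$

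Denote posterior expectation by $\mathbb E^*$.

Let $r=Q/g\in\mathcal R_d$ and $q=PQ$. Since $\int q=0$, we can write $Q=\sum_{j=1}^Jv_j(T_j-c_j)$. The $v_j$ are Tchebychev coefficients of $Q$, so $|v_j|\le Cd^8$. Put

$$\partial=\delta^{-1}\sum_jv_j\frac{\partial}{\partial u_j},\qquad Z=\partial\log\pi^*.$$

Then $\partial f_u=q$. Since $\pi^*$ and its gradient vanish on the boundary of the cube, integration by parts gives

$$\mathbb E^*\big[(\widehat G(x)-F_u(x))Z\big]=\int_{-1}^xq,\qquad\mathbb E^*Z^2=-\mathbb E^*\partial Z.$$

Expanding $\mathbb E^*\big(\sqrt n(\widehat G(x)-F_u(x))-Z/\sqrt n\big)^2\ge0$, we find

$$n\,\mathbb E^*(\widehat G(x)-F_u(x))^2\ge2\int_{-1}^xq+\frac{\mathbb E^*\partial Z}n.\tag{19}$$

Moreover,

$$-\frac{\partial Z}n=n^{-\eta}\sum_jv_j^2\,\frac{8(1+u_j^2)}{(1-u_j^2)^2}+\sum_B\frac{n_B}n\,\frac{(\int_Bq)^2}{F_u(B)^2}.$$

We have $|\int_Bq|\le d^8F_0(B)$ and $F_u(B)=F_0(B)(1+O(d\delta))$. We also have $|n_B/n-F_u(B)|\le2\sup|\widehat F_n-F_u|$ and $\sum_B(\int_Bq)^2/F_0(B)=\|\Pi r\|_\varphi^2$. Thus $-\partial Z/n\le\|\Pi r\|_\varphi^2+Y$, where

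$$Y=Cd^{16}\Big(n^{-\eta}\sum_j(1-u_j^2)^{-2}+d\delta+(m+1)\sup|\widehat F_n-F_u|\Big).$$

The variable $Y$ depends neither on $r$ nor on $x$. Taking the supremum over $r$ in (19) gives

$$n\,\mathbb E^*(\widehat G(x)-F_u(x))^2\ge H_{\mathcal X}(x)-\mathbb E^*Y.$$

The inequality of Dvoretzky et al. [5] implies $\mathbb E\sup|\widehat F_n-F_u|\le Cn^{-1/2}$. Since $d$ and $m$ are $O(\log n)$, it follows that $\mathbb EY=o(1/d)$. Also, $F_u(1-F_u)=F_0(1-F_0)+O(d\delta)$. Integrating against $w$ and averaging over the answers, we obtain

$$R_n\ge-\sup_{\#\mathcal X\le m}\Delta_d^*(\mathcal X)-o(1/d).$$

Here $m/d\to\tau/(1-2\eta)$. If $\tau<1$, choose $\eta$ so that this limit is less than $1$. Then (18) gives i). If $\tau\ge1$, then (18) gives

$$\liminf d_nR_n\ge-\frac1{1-2\eta}\,\Gamma\Big(\frac\tau{1-2\eta}\Big).$$

Letting $\eta\to0$ and using the continuity of $\Gamma$ proves ii). □
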